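# Causal Inference Without Interventions from Data-Dependent Inputs

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

A decision maker who learns from past data often assumes that outputs respond to inputs through one unknown stochastic function. Johnston, Ong and Williamson showed that this assumption of conditionally independent and identical responses (CIIR) is equivalent to a symmetry, provided that the inputs take countably many values and do not react to earlier outputs. They left data-dependent inputs open. We remove both restrictions. For adaptively chosen, recurrent inputs with conditional densities on any standard Borel space, a model has CIIR exactly when all randomised trials that can be extracted from its data have the same distribution. For countable inputs, including deterministic adaptive rules, a simpler criterion applies: postponing a planned sequence of observations must not change its forecast. Neither criterion requires an auxiliary variable. We then extend their inference rule based on precedent from exact to approximate independence. Under smooth priors, and with no direct effect of the environment on the outcome, the rule survives approximation if and only if the number of environments is at least the number of latent states plus the number of outcomes, minus two.

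**Keywords** causal inference · decision theory · exchangeability · adaptive designs

## 1 Introduction

Records of past decisions are rarely produced by a plan fixed in advance. Suppose a clinic has treated a long sequence of patients, adjusting each dose in the light of how earlier patients fared. An analyst wants to use the records to choose a dose for the next patient. The obvious assumption is that one unknown dose-response relationship governs every patient. What does this commit the analyst to, in terms of things that could be observed?

Johnston, Ong and Williamson [2023], henceforth JOW, call this assumption *conditionally independent and identical responses* (CIIR). Their main result, Theorem 4.18, answers the question in the manner of de Finetti. It equates CIIR with *input-output (IO) contractibility*: after conditioning on some auxiliary variable, all equally long subsequences have the same distribution of outputs given inputs.

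That theorem does not apply to our clinic. It needs a countable set of doses. It also covers only models in which an outcome is independent of later doses, given the response and the current dose. JOW pose the extension to data-dependent inputs as an open question.

We answer it by letting the subsequences depend on the data too. The analyst reads the records in order and decides whether to keep each patient after seeing the dose but before seeing the outcome. With suitable randomisation, the retained doses can be made to behave like those of a randomised trial. Our main result, Theorem 4.7, says that CIIR holds exactly when the way in which such a trial is extracted makes no difference to its distribution. Theorem 4.9 gives a simpler criterion for countable inputs and contains the theorem of JOW as a special case. Both criteria can be stated using the data alone, whereas the auxiliary variable of JOW may have to be the unknown response itself.

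JOW also prove a positive result, their Theorem 5.8. If the decision maker's actions have *precedent*, an exact conditional independence across environments can justify using an observed response to predict consequences. They ask for an approximate version. We give one that uses finitely many, adaptively collected observations (Theorem 5.4). For smooth priors we find the exact number of environments that it needs (Theorem 5.5).

### 1.1 Connections to previous work

The closest work is JOW, a version of which appeared as Johnston et al. [2025]. Theorem numbers refer to the preprint.

Barrett and Leifer [2009] and Kausik et al. [2024] prove de Finetti theorems for processes with inputs, and Kumar et al. [2023, Appendix C] treat Markov decision processes. These results start from a model of the outputs under every input sequence or policy. We start from the distribution of the data under a single input rule, which may exclude most input sequences. The theorem of Diaconis and Freedman [1980] on recurrent Markov chains concerns one such rule, in which each input is the previous output. Example 4.2 shows that permutation symmetry does not suffice for general rules.

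Kallenberg [1988; 2005, Ch. 2] characterises exchangeability through stopping times and martingales. When there is only one input value, Theorem 4.9 reduces to his martingale criterion, and our proof builds on that idea. Fortini et al. [2018] give related characterisations for arrays whose columns are specified in advance.

Extracting a trial from logged data is the idea behind the replay method [Li et al., 2011]. Barber et al. [2023] thin sequences with fixed positive weights to obtain exchangeable ones. Our sampler adapts the greedy rejection sampler of Harsha et al. [2010] to proposals that depend on the past. The main new step goes in the opposite direction: from a symmetry of the extracted trials we recover a representation of the whole sequence, including the discarded observations.

Inference from precedent resembles the local discovery rule of Cooper [1997]. Cornia and Mooij [2014] show that this rule can fail badly under approximate independence, and Bucur et al. [2017] study a Bayesian remedy in linear Gaussian models. Our analysis leads to the volume of pairs of matrices with a small product. Aoyagi and Watanabe [2005] found the asymptotic order of this volume, and the change of regime behind Theorem 5.5 is visible in their formula. We add the reduction from the decision problem and bounds on the posterior error.

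### 1.2 Outline

Sections 2 and 3 fix notation and describe the models. Section 4 introduces the symmetries, states the representation theorems and examines their hypotheses. Section 5 treats approximate independence. Full proofs are in Appendices A and B.

## 2 Technical Prerequisites

### 2.1 Probability notation

Random variables take values in standard Borel spaces, and identities between conditional distributions hold almost surely. We write $\Delta(S)$ for the probability measures on $S$, $\mu(f)$ for $\int f\,\mathrm d\mu$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. For $\lambda\in\Delta(D)$ and a Markov kernel $h$ from $D$ to $Y$, $\lambda\odot h$ is the resulting joint distribution on $D\times Y$.

### 2.2 Results we use

Besides standard martingale theory, we use three published results.

**Fact 2.1** (de Finetti, Ryll-Nardzewski; Kallenberg [2005, Theorem 1.1 and Proposition 1.4]). An infinite random sequence is exchangeable if and only if all its infinite subsequences have the same distribution. In that case its empirical measures converge almost surely, weakly for a fixed Polish topology, to a *directing measure* $M$. Given $M$, the sequence has distribution $M^{\mathbb N}$.

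**Fact 2.2** [Hoeffding, 1963]. The average of $N$ independent $[0,1]$-valued variables differs from its mean by at least $t$ with probability at most $2e^{-2Nt^2}$.

**Fact 2.3** [Muirhead, 1982, Chs. 2–3]. Let $r=\min(k,l)$. Under Lebesgue measure on real $k\times l$ matrices, the singular values $t_1>\dots>t_r>0$ have density proportional to $\prod_j t_j^{|k-l|}\prod_{i<j}(t_i^2-t_j^2)$.

## 3 Decision Models

A decision model assigns a probability measure $\mathbb P_\alpha$ to each option $\alpha$. Our results hold for each option separately, so we fix one and write $\mathbb P$.

**Definition 3.1** (Input-output model and history). An *input-output model* is a sequence of pairs $\mathsf S_n=(\mathsf D_n,\mathsf Y_n)$, $n\ge1$, with values in $D\times Y$. A *history* is a filtration $(\mathcal F_n)_{n\ge0}$ such that each $\mathsf S_n$ is $\mathcal F_n$-measurable.

Given a background variable $\mathsf W$, which may be constant, three useful histories are

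$$
\mathcal F^{\rm past}_n=\sigma(\mathsf W,\mathsf D_{\le n},\mathsf Y_{\le n}),\quad
\mathcal F^{\rm next}_n=\sigma(\mathsf W,\mathsf D_{\le n+1},\mathsf Y_{\le n}),\quad
\mathcal F^{\rm all}_n=\sigma(\mathsf W,\mathsf D,\mathsf Y_{\le n}).
$$

**Definition 3.2** (Recurrence). Let $\lambda\in\Delta(D)$. The inputs are *$\lambda$-recurrent* over $\mathcal F$ if there are $\mathcal F_{n-1}\otimes\mathcal D$-measurable densities $q_n:\Omega\times D\to[0,\infty)$, where $\mathcal D$ is the σ-algebra of $D$, such that

$$
\mathbb P(\mathsf D_n\in\cdot\mid\mathcal F_{n-1})=q_n\lambda
\qquad\text{and}\qquad
\sum_n q_n=\infty\quad(\mathbb P\otimes\lambda)\text{-almost everywhere}.
$$

The densities may be unbounded, and each may vanish on most of $D$.

For countable $D$, take any $\lambda$ with full support. The densities then always exist. By the conditional Borel–Cantelli lemma, recurrence over any history means that every input value occurs infinitely often, almost surely. This is the *infinite support* condition of JOW.

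## 4 Inferring consequences when inputs depend on data

### 4.1 Conditionally independent and identical responses

A *response* is a random variable $\mathsf H$, possibly on an extension of the probability space, that specifies a distribution $\mathsf H(\cdot\mid d)$ on $Y$ jointly measurably in $(\mathsf H,d)$.

**Definition 4.1** (CIIR over a history). A model has *CIIR over $\mathcal F$* if there is a response $\mathsf H$ such that, for all $n\ge1$,

$$
\mathbb P(\mathsf Y_n\in\cdot\mid\mathcal F_{n-1},\mathsf D_n,\mathsf H)=\mathsf H(\cdot\mid\mathsf D_n),\tag{1}
$$

$$
\mathsf D_n\perp\!\!\!\perp\mathsf H\mid\mathcal F_{n-1}.\tag{2}
$$

Over $\mathcal F^{\rm next}$ and $\mathcal F^{\rm all}$, condition (2) is automatic. With constant $\mathsf W$, CIIR over $\mathcal F^{\rm next}$ is the general notion in Definition 4.2 of JOW, where inputs may depend on past outputs and on $\mathsf H$. CIIR over $\mathcal F^{\rm all}$ is the stronger property that their theorem characterises:

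$$
\mathbb P(\mathsf Y\in\cdot\mid\mathsf W,\mathsf D,\mathsf H)=\bigotimes_n\mathsf H(\cdot\mid\mathsf D_n).\tag{3}
$$

Over $\mathcal F^{\rm past}$, condition (2) says that inputs are chosen with no knowledge of the response beyond the record. Some such condition is needed for continuous inputs. If no input value repeats, (1) holds trivially for an $\mathsf H$ that lists all the data.

Under (1), the martingale strong law shows that, on the event that $d$ occurs infinitely often,

$$
\mathsf H(B\mid d)=\lim_{n\to\infty}\frac{\#\{i\le n:\mathsf D_i=d,\ \mathsf Y_i\in B\}}{\#\{i\le n:\mathsf D_i=d\}}.\tag{4}
$$

For countable inputs with infinite support, the same function of the data therefore serves as the response under every option.

**Example 4.2** (Fixed symmetries do not characterise CIIR). Let $D=Y=\{0,1\}$. Put $\mathsf D_1=0$, $\mathsf D_2=\mathsf Y_1$ and $\mathsf D_n=n\bmod2$ for $n\ge3$.

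If the outputs are independent fair coins, the model has CIIR over $\mathcal F^{\rm next}$. But (3) fails for every $\mathsf W$ and $\mathsf H$, because (4) forces a fair response while $\mathsf D$ determines $\mathsf Y_1$. So IO contractibility is not necessary.

Now let $\mathsf Y_1$ be fair and, given $\mathsf Y_1$, let the later outputs be independent with mean $(1+\mathsf Y_1)/3$. The number of ones among the first $n\ge2$ inputs reveals $\mathsf Y_1$. Hence any two possible records that are permutations of one another are equally probable. Yet (4) would force $\mathsf H(\{1\}\mid0)=(1+\mathsf Y_1)/3$. Then $\mathsf H$ would determine $\mathsf Y_1$, contradicting (1) at $n=1$. So permutation symmetry among the possible records is not sufficient.

### 4.2 Symmetries of selected subsequences

Give the analyst coins $U_n=(U_n',U_n'')$, uniform on $(0,1)^2$ and independent of each other and of everything else. The information available *after* and *before* the $n$th output is

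$$
\mathcal A_n=\mathcal F_n\vee\sigma(U_1,\dots,U_n),\qquad
\mathcal B_n=\mathcal A_{n-1}\vee\sigma(\mathsf D_n,U_n).
$$

Thus $\mathcal A_0=\mathcal F_0$ and $\mathcal A_{n-1}\subset\mathcal B_n\subset\mathcal A_n$.

**Definition 4.3** (Blind selection). A *selection* is a sequence of almost surely finite indices $1\le\tau_1<\tau_2<\cdots$ with $\{\tau_j=n\}\in\mathcal B_n$ for all $j,n$. Write $\mathsf D_\tau=(\mathsf D_{\tau_j})_{j\ge1}$, and likewise $\mathsf Y_\tau$ and $\mathsf S_\tau$. The selection is *blind* if $\mathsf D_\tau\perp\!\!\!\perp\mathcal A_n\mid\mathcal B_n$ for all $n\ge1$.

In a blind selection, outputs may affect when the selected inputs turn up, but they never change the forecast of what those inputs will be. For countable inputs with infinite support, one example is to list some doses in advance and wait for each in turn.

**Definition 4.4** (Trial). A *trial after $n$* is a blind selection with $\tau_1>n$ and $\mathbb P(\mathsf D_\tau\in\cdot\mid\mathcal A_n)=\lambda^{\mathbb N}$. A *trial* is a trial after $0$.

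Every trial after $n$ is also a trial.

**Definition 4.5** (Predictable IO contractibility). A model is *predictably IO contractible* over $\mathcal F$ if there is one Markov kernel $K$ from $(\Omega,\mathcal F_0)\times D^{\mathbb N}$ to $Y^{\mathbb N}$ such that, for every blind selection $\tau$,

$$
\mathbb P(\mathsf Y_\tau\in\cdot\mid\mathcal F_0,\mathsf D_\tau)=K(\cdot\mid\mathsf D_\tau).
$$

### 4.3 Preliminaries

**Lemma 4.6** (Existence of trials). If the inputs are $\lambda$-recurrent, there is a trial after every $n$.

*Proof.* We keep track of the part of $\lambda$ that has yet to be supplied and accept as much of it as each input distribution allows. Recurrence makes the remainder vanish. The full proof is in Appendix A.1. □

### 4.4 Statement of the representation theorem

**Theorem 4.7** (Representation with data-dependent inputs). Let $D$ and $Y$ be standard Borel, and let the inputs be $\lambda$-recurrent over a history $\mathcal F$. The following are equivalent.

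1. The model is predictably IO contractible over $\mathcal F$.
2. The distribution of $\mathsf S_\tau$ is the same for all trials $\tau$.
3. For every $n\ge0$ and every trial $\tau$ after $n$, $\mathsf S_\tau$ is exchangeable given $\mathcal A_n$.
4. The model has CIIR over $\mathcal F$.

When they hold, every response $\mathsf H$ satisfying (1) and (2) also satisfies

$$
\mathbb P(\mathsf Y_\tau\in\cdot\mid\mathcal F_0,\mathsf H,\mathsf D_\tau)=\bigotimes_j\mathsf H(\cdot\mid\mathsf D_{\tau_j})\tag{5}
$$

for every blind selection. The measure $\lambda\odot\mathsf H$ directs every trial and is therefore almost surely unique. The response can be chosen $\mathcal F_\infty$-measurable.

*Proof.* The main step is from statement 3 to statement 4. By joining trials together, we show that trials started at different times share a directing measure $M$. We then build a trial that begins with $\mathsf S_n$ with probability $1/(1+q_n(\mathsf D_n))$. Its first term must have distribution $M$. This gives an equation for the conditional distribution of $\mathsf S_n$ whose only solution is $q_nM$. The full proof is in Appendix A.2. □

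### 4.5 Countable inputs

Suppose $D$ is countable and the inputs have infinite support. For $n\ge0$ and a finite word $a=(a_1,\dots,a_k)$ in $D$, put

$$
t_0=n,\qquad t_j=\min\{i>t_{j-1}:\mathsf D_i=a_j\},\qquad
\mathsf Y^{n,a}=(\mathsf Y_{t_1},\dots,\mathsf Y_{t_k}).
$$

These are the outputs obtained by waiting, after time $n$, for each letter of $a$ in turn.

**Definition 4.8** (Delay invariance). The model is *delay invariant* over $\mathcal F$ if, for all $n\ge0$ and all words $a$,

$$
\mathbb P(\mathsf Y^{n,a}\in\cdot\mid\mathcal F_n)=\mathbb P(\mathsf Y^{n+1,a}\in\cdot\mid\mathcal F_n).
$$

**Theorem 4.9** (Representation by delay invariance). Suppose $D$ is countable, the inputs have infinite support, and $\mathsf D_{n+1}$ is $\mathcal F_n$-measurable for all $n\ge0$. The model has CIIR over $\mathcal F$ if and only if it is delay invariant over $\mathcal F$.

*Proof.* Delay invariance makes the forecast for each word a martingale. The limits multiply when words are concatenated, and they define the response. The full proof is in Appendix A.3. □

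Taking $\mathcal F^{\rm next}$ with constant $\mathsf W$ answers the question of JOW under their own side conditions, for every input rule. Taking $\mathcal F^{\rm all}$ recovers their theorem, using only increasing subsequences.

**Corollary 4.10.** Let $D$ be countable and let the inputs have infinite support. Suppose there are kernels $K_k$ such that, for all $i_1<\dots<i_k$,

$$
\mathbb P((\mathsf Y_{i_1},\dots,\mathsf Y_{i_k})\in\cdot\mid\mathsf W,\mathsf D)=K_k(\cdot\mid\mathsf W,\mathsf D_{i_1},\dots,\mathsf D_{i_k}).
$$

Then (3) holds for some $\mathsf H$. Conversely, (3) gives such kernels with $\mathsf H$ in place of $\mathsf W$.

*Proof.* The indices in $(\mathsf Y_{\le n},\mathsf Y^{n,a})$ and $(\mathsf Y_{\le n},\mathsf Y^{n+1,a})$ are functions of $\mathsf D$ and carry the same inputs. The two vectors therefore have the same distribution given $(\mathsf W,\mathsf D)$. This is delay invariance over $\mathcal F^{\rm all}$, so Theorem 4.9 applies. The converse is immediate. □

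### 4.6 Can recurrence be weakened?

One might hope that it is enough for each input that occurs to occur infinitely often. Under that weaker condition, no family of distributional identities characterises CIIR. The following example adapts the three-box construction of Specker [1960].

**Example 4.11.** Let $D=\{0,1,2,3\}$ and $Y=\{1,2,3\}$. The first input is $0$, and later inputs cycle through $D\setminus\{\mathsf Y_1\}$. For $s\in\{1,2\}^3$, let $\mathbb P_s$ be the CIIR model in which input $0$ gives independent uniform outputs and input $j\ge1$ gives $s_j$. Put

$$
\mathbb P=\tfrac14\sum_{s\text{ nonconstant}}\mathbb P_s-\tfrac14\sum_{s\text{ constant}}\mathbb P_s.
$$

On $\{\mathsf Y_1=i\}$, the measure $\mathbb P_s$ depends only on the two coordinates other than $s_i$. Each equal pair has total weight $0$, and each unequal pair has weight $1/2$. So $\mathbb P$ is a probability measure. By linearity, it satisfies every identity $\mathbb Ef=\mathbb Eg$, with $f,g$ bounded functions of the data, that holds in all CIIR models with this input rule.

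Suppose $\mathbb P$ satisfied (1). By (4), $\mathsf H(\cdot\mid0)$ would be uniform, so $\mathsf Y_1$ would be independent of $\mathsf H$. On $\{\mathsf Y_1=i\}$, the other two nonzero inputs would have responses $\delta_1$ and $\delta_2$ in some order. By independence, this property of $\mathsf H$ would hold almost surely for each $i$. That would require three pairwise different elements of $\{1,2\}$.

The conditional densities in Definition 3.2 also cannot be replaced by marginal densities.

**Example 4.12.** Let $D=[0,1]$ and $Y=\{0,1\}$. The pairs $\mathsf S_{2n-1}$ are independent and uniform on $D\times Y$, and $\mathsf S_{2n}=(\mathsf D_{2n-1},1-\mathsf Y_{2n-1})$. Use $\mathcal F^{\rm past}$ with constant $\mathsf W$. Every input is uniform, and each set of positive length is visited infinitely often.

For a blind selection, $\mathsf Y_{2n-1}$ is fair given $(\mathcal B_{2n-1},\mathsf D_\tau)$. This information determines which of $2n-1$ and $2n$ are selected and in which positions, since different blocks have different inputs. Given $\mathsf D_\tau$, each new input therefore has an independent fair output, and each repeated input has the opposite of the preceding output. The model is predictably IO contractible. It does not have CIIR, because (1) would give $\mathbb P(\mathsf Y_1=\mathsf Y_2)\ge1/2$.

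## 5 Inferring consequences when independence is approximate

Suppose now that the records come from several clinics, and that the relationship between dose and outcome looks nearly the same in all of them. Perhaps the unobserved state of a patient hardly matters. Or perhaps the clinics happen to treat similar mixtures of patients. Only the first explanation licenses using the observed relationship to predict the effect of a new policy.

Let $E,X,Y,Z$ be finite, with $|E|,|Y|,|Z|\ge2$. They are the sets of latent states, doses, outcomes and environments. The observations have inputs $\mathsf Z_i$ and outputs $(\mathsf E_i,\mathsf X_i,\mathsf Y_i)$ satisfying (1) with a response $\mathsf G$. The inputs have infinite support and may depend on the data. The joint distribution of $\mathsf G$ and the observations does not depend on the option. Factorise

$$
\mathsf G(e,x,y\mid z)=\mathsf G^{EX}(e,x\mid z)\,R_{exz}(y),
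$$

and let $p_{xz}\in\Delta(Y)$ be the distribution of the outcome given $(x,z)$ under $\mathsf G$. We use precedent in the following form.

**Definition 5.1** (Precedent). An option with consequence $(\mathsf E_c,\mathsf X_c,\mathsf Y_c)$ has *precedent* if, given $\mathsf G$, the observations and $(\mathsf E_c,\mathsf X_c)=(e,x)$, the distribution of $\mathsf Y_c$ is a mixture of the $R_{exz}$, $z\in Z$.

With the Euclidean norm on vectors, put

$$
\beta=\max_{x,e,e',z,z'}\|R_{exz}-R_{e'xz'}\|.
$$

Under precedent, the response of $\mathsf Y_c$ to $\mathsf X_c=x$ and the observed response $p_{xz}$ lie in the same convex hull, so they differ by at most $\beta$. Some extreme point of one of these hulls is at least $\beta/2$ from the observed response. Thus, up to a factor of two, $\beta$ is the worst prediction error that precedent allows. Theorem 5.8 of JOW obtains $\beta=0$ from exact equality of the $p_{xz}$ across environments.

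**Definition 5.2** (Bounded diversity). The model has *bounded diversity* with constant $L$ if, given $R$, the variable $\mathsf G^{EX}$ has a density between $1/L$ and $L$ with respect to the uniform distribution on $\Delta(E\times X)^Z$.

This is a quantitative form of the diversity condition of JOW. We impose it on the prior, whereas they impose absolute continuity after conditioning on exact independence.

**Definition 5.3** (Approximate independence). Let $0<\epsilon\le1$, and take any integer $N\ge32|X||Z|\epsilon^{-2}$. Let $\hat p_{xz}$ be the empirical distribution of the first $N$ outcomes with $(\mathsf X_i,\mathsf Z_i)=(x,z)$. Define

$$
I_\epsilon=\Big\{\max_{x,z,z'}\|\hat p_{xz}-\hat p_{xz'}\|\le\epsilon\Big\}.
$$

We say that the environment has *no direct effect* if $R_{exz}=R_{ex}$ does not depend on $z$. In that case fix $e_0\in E$ and $y_0\in Y$, and let $B_x$ be the matrix with entries $R_{ex}(y)-R_{e_0x}(y)$ for $e\ne e_0$, $y\ne y_0$.

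Below, constants depend only on $L$ and the four cardinalities, and $\asymp$ means equality up to such constant factors.

**Theorem 5.4** (Evidence from approximate independence). Assume bounded diversity, with any prior on $R$.

1. We have $\mathbb P(I_\epsilon\mid R)\le C\epsilon/\beta$ when $\beta>0$. If $\pi=\mathbb P(\beta=0)>0$, then for every $\delta>0$,
$$
\mathbb P(\beta>\delta\mid I_\epsilon)\le\frac{2C\epsilon}{\pi\delta}.
$$
2. If the environment has no direct effect, then
$$
\mathbb P(I_\epsilon\mid R)\asymp\prod_{x\in X}\det\big(\mathrm{Id}+\epsilon^{-2}B_xB_x^{\top}\big)^{-(|Z|-1)/2}.
$$

*Proof.* We bound the probability of $I_\epsilon$ given $\mathsf G$ and integrate over the latent mixtures. See Appendix B.1. □

Part 1 extends the rule of JOW to priors that give exact invariance positive probability, and two environments suffice. Under a smooth prior, exact independence has probability zero, so the prior does not determine the result of conditioning on it. Conditioning on $I_\epsilon$ is well defined, and part 2 gives the answer.

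**Theorem 5.5** (The number of environments needed). Assume bounded diversity and no direct effect. Suppose $R$ has a density between $1/L$ and $L$ with respect to the uniform distribution on $\Delta(Y)^{E\times X}$. Put

$$
\kappa=|Z|-|E|-|Y|+2.
$$

There is a constant $\delta_0>0$ such that, whenever $0<\epsilon\le\delta\le\delta_0$,

$$
\mathbb P(\beta>\delta\mid I_\epsilon)\quad
\begin{cases}
\asymp(\epsilon/\delta)^{\kappa}&\text{if }\kappa>0,\\[2pt]
\asymp\log(1/\delta)/\log(1/\epsilon)&\text{if }\kappa=0,\\[2pt]
\ge1-C\delta^{|\kappa|}&\text{if }\kappa<0.
\end{cases}
$$

In particular, the posterior of $\beta$ concentrates at zero as $\epsilon\to0$ if and only if $|Z|\ge|E|+|Y|-2$.

*Proof.* We integrate part 2 of Theorem 5.4 over singular values. See Appendix B.2. □

For example, take two environments and two latent states. With a binary outcome the inference succeeds, at a logarithmic rate. With three outcomes it fails, however accurately independence is confirmed: the posterior favours the explanation that the environments have nearly the same latent mixture.

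## 6 Conclusion

Shared responses can be characterised by symmetry even when inputs react to earlier outputs. The analyst who assumes CIIR is asserting that all trials extracted from the records are interchangeable. For countable inputs, this amounts to saying that a delay never changes the forecast for a planned sequence of observations. Inference from precedent also tolerates approximation, although under smooth priors it needs enough environments.

Two cases remain outside these results. Theorem 4.7 does not cover general deterministic rules on a continuum of inputs, and Example 4.12 shows that singular rules need a further hypothesis. Theorem 5.5 does not cover environments that affect outcomes directly.

## A Symmetries and representations

### A.1 Construction of trials

This section proves Lemma 4.6. For a search starting at $n$, put $r_n\equiv1$ and $s_n=1$. For $i>n$, define

$$
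r_i=(r_{i-1}-s_{i-1}q_i)_+,\qquad s_i=\lambda(r_i),
$$

and let

$$
T(n)=\min\{i>n:\ U_i'\,s_{i-1}\,q_i(\mathsf D_i)\le r_{i-1}(\mathsf D_i)\}.
$$

For $i>n$, both $r_i$ and $s_i$ are $\mathcal F_{i-1}$-measurable, and $\{T(n)=i\}\in\mathcal B_i$. Let $\bar\lambda$ be the product of $\lambda$ and the uniform distribution on $(0,1)$.

**Lemma A.1.** The time $T=T(n)$ is almost surely finite. For $i\ge n$, on $\{T>i\}$ we have $s_i>0$ and

$$
\mathbb P((\mathsf D_T,U_T'')\in\cdot\mid\mathcal A_i)=r_i\bar\lambda/s_i.
$$

In particular, $(\mathsf D_T,U_T'')$ has distribution $\bar\lambda$ given $\mathcal A_n$.

*Proof.* For bounded $f$ and $i>n$, on $\{T\ge i,\ s_{i-1}>0\}$,

$$
\begin{aligned}
\mathbb E[\mathbf 1_{T=i}f(\mathsf D_i,U_i'')\mid\mathcal A_{i-1}]
&=\bar\lambda\big(f\min(q_i,r_{i-1}/s_{i-1})\big)\\
&=\bar\lambda\big(f(r_{i-1}-r_i)\big)/s_{i-1}.
\end{aligned}\tag{6}
$$

Taking $f=1$ shows that the search continues with conditional probability $s_i/s_{i-1}$. By induction, $s_i>0$ almost surely on $\{T>i\}$. It also follows that $\mathbf 1_{T>i}/s_i$, with $0/0=0$, is a nonnegative supermartingale. Its paths are therefore almost surely bounded.

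The numbers $s_i$ decrease to a limit $s_\infty$, and

$$
r_i=\Big(1-\sum_{n<l\le i}s_{l-1}q_l\Big)_+\le\Big(1-s_\infty\sum_{n<l\le i}q_l\Big)_+.
$$

If $s_\infty>0$, recurrence and dominated convergence give $s_i\to0$, a contradiction. Hence $s_\infty=0$ almost surely. Boundedness of the supermartingale now forces $T<\infty$.

Finally, (6) shows that

$$
\mathbf 1_{T\le i}f(\mathsf D_T,U_T'')+\mathbf 1_{T>i}\bar\lambda(fr_i)/s_i,\qquad i\ge n,
$$

is a bounded martingale. It converges to $f(\mathsf D_T,U_T'')$, which gives the stated conditional distribution. □

**Lemma A.2.** Fix nonnegative integers $n,N_1,N_2,\dots$. Put

$$
\tau_0=n,\qquad\eta_j=\max(\tau_{j-1},N_j),\qquad\tau_j=T(\eta_j).
$$

The sequence $V=(\mathsf D_{\tau_j},U''_{\tau_j})_{j\ge1}$ has distribution $\bar\lambda^{\mathbb N}$ given $\mathcal A_n$. For every $i\ge1$, its distribution given $\mathcal A_i$ is $\mathcal B_i$-measurable. In particular, $(\tau_j)_{j\ge1}$ is a trial after $n$.

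*Proof.* By induction, $\tau$ is a selection and each $\eta_j$ is a finite $\mathcal A$-stopping time. Apply Lemma A.1 on each event $\{\eta_j=l\}$. It shows that $V_j$ has distribution $\bar\lambda$ given $\mathcal A_{\eta_j}$. The earlier terms are $\mathcal A_{\eta_j}$-measurable. This proves the first assertion, and the second for $i\le n$.

For $i>n$, condition on $\mathcal A_i$ and work on the event $\{\tau_{j-1}\le i<\tau_j\}\in\mathcal B_i$. There, $V_1,\dots,V_{j-1}$ and $\eta_j$ are $\mathcal B_i$-measurable. The term $V_j$ has distribution $\bar\lambda$ if $\eta_j\ge i$. Otherwise it has distribution $r_i\bar\lambda/s_i$, computed for the search starting at $\eta_j$. The later terms are independent of these and have distribution $\bar\lambda^{\mathbb N}$. This whole description is $\mathcal B_i$-measurable. □

When all $N_j=0$, we call $\tau$ the *canonical trial after $n$*.

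### A.2 Representation theorem

This section proves Theorem 4.7.

**1 ⇒ 2.** For every trial, the distribution of $(\mathsf D_\tau,\mathsf Y_\tau)$ given $\mathcal F_0$ is $\lambda^{\mathbb N}\odot K$.

**2 ⇒ 3.** Let $\tau$ be a trial after $n$, and let $\tau'$ be a fixed infinite subsequence of it. Then $\tau'$ is also a trial after $n$. For $A\in\mathcal A_n$, let $\tau''$ equal $\tau'$ on $A$ and $\tau$ elsewhere.

The inputs selected by $\tau''$ have distribution $\lambda^{\mathbb N}$ given $\mathcal A_n$, which also gives blindness at steps $i\le n$. At steps $i>n$, the selection and blindness conditions hold because $A\in\mathcal B_i$. So $\tau''$ is a trial. Comparing it with $\tau$ and cancelling the contribution of $A^c$ gives

$$
\mathbb P(A,\ \mathsf S_{\tau'}\in\cdot)=\mathbb P(A,\ \mathsf S_\tau\in\cdot).
$$

By Fact 2.1, $\mathsf S_\tau$ is exchangeable under $\mathbb P(\cdot\mid A)$ whenever $\mathbb P(A)>0$. This is statement 3.

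**3 ⇒ 4.** Let $\tau$ be a trial after $n$, and let $M_\tau$ be the limit of its empirical measures. Applying Fact 2.1 under each $\mathbb P(\cdot\mid A)$, $A\in\mathcal A_n$, gives

$$
\mathbb P(\mathsf S_\tau\in\cdot\mid\mathcal A_n,M_\tau)=M_\tau^{\mathbb N}.\tag{7}
$$

The input marginal of $M_\tau$ is $\lambda$. Write $M_n$ for the directing measure of the canonical trial after $n$.

*Step 1: the measures $M_n$ coincide.* Let $\tau$ be the canonical trial after $n$, and fix $J\ge1$ and $N\ge n$. Construct $\tau'$ by Lemma A.2 with $N_{J+1}=N$ and all other $N_j=0$. The two trials have the same first $J$ terms.

For measurable $f:D\times Y\to[0,1]$, (7) shows that the average of $f$ over these terms is within $J^{-1/2}$ in $L^1$ of both $M_n(f)$ and $M_{\tau'}(f)$. On $\{\tau_J\le N\}$, the rest of $\tau'$ is the canonical trial after $N$, so $M_{\tau'}=M_N$. Therefore

$$
\mathbb E|M_n(f)-M_N(f)|\le2J^{-1/2}+\mathbb P(\tau_J>N).
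$$

Let $N\to\infty$ and then $J\to\infty$. The sequence $M_N(f)$ converges in $L^1$ to $M_n(f)$, whatever the value of $n$. Using a countable determining class of functions, all the $M_n$ equal one measure $M$ almost surely.

The variable $M_n$ is measurable with respect to $\mathcal F_\infty\vee\sigma(U_i:i>n)$, which is independent of $U_1,\dots,U_n$. Thus $\mathbb E[M(f)\mid\mathcal A_n]=\mathbb E[M(f)\mid\mathcal F_n]$. Letting $n\to\infty$ shows that $M$ has an $\mathcal F_\infty$-measurable version.

*Step 2: a trial that may begin at $n$.* Fix $n\ge1$, and put $q=q_n$ and $a=1/(1+q)$. Then $a>0$ and $aq=1-a$. Let $\tau$ be the canonical trial after $n$, with $\tau_0=n$. Define

$$
J=\min\{j\ge0:U''_{\tau_j}\le a(\mathsf D_{\tau_j})\},\qquad
\tilde\tau=(\tau_J,\tau_{J+1},\dots).
$$

Given $\mathcal A_{n-1}$, the pairs $(\mathsf D_{\tau_j},U''_{\tau_j})$, $j\ge0$, are independent by Lemma A.2. The first has distribution $q\bar\lambda$ and the others have distribution $\bar\lambda$. So $J$ is finite, and the conditional density of $\mathsf D_{\tau_J}$ with respect to $\lambda$ is

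$$
aq+(1-\lambda(aq))\frac{a}{\lambda(a)}=aq+a=1.
$$

Since $J$ is a stopping time for this independent sequence, $\mathsf D_{\tilde\tau}$ has distribution $\lambda^{\mathbb N}$ given $\mathcal A_{n-1}$.

Whether $\tilde\tau$ retains index $i$ is decided by $\mathcal B_i$, so it is a selection. Blindness at steps $i<n$ follows from the distribution just computed. For $i\ge n$, note that $\mathsf D_{\tilde\tau}$ is a function of $V$ from Lemma A.2 and of $\mathcal B_n$-measurable quantities. Its distribution given $\mathcal A_i$ is therefore $\mathcal B_i$-measurable.

Hence $\tilde\tau$ is a trial after $n-1$. It is obtained from $\tau$ by adding or deleting finitely many terms, so its directing measure is $M$.

*Step 3: the distribution of $\mathsf S_n$.* Let $\nu$ be the conditional distribution of $\mathsf S_n$ given $(\mathcal A_{n-1},M)$. We compute the distribution of $\mathsf S_{\tau_J}$ under the same conditioning in two ways. By (7) for $\tilde\tau$, it is $M$.

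Alternatively, the event $\{J=0\}$ contributes $a\nu$, because $U_n''$ is independent of $(\mathcal A_{n-1},M,\mathsf S_n)$. Given $(\mathcal A_n,M)$, the sequence $\mathsf S_\tau$ has distribution $M^{\mathbb N}$. Its marks $U''_{\tau_j}$, $j\ge1$, are independent uniforms, independent of $(\mathcal A_n,M,\mathsf S_\tau)$, because $\tau$ was constructed without the coins $U''$. On the $\mathcal A_n$-measurable event $\{J>0\}$, ordinary rejection sampling thus gives $\mathsf S_{\tau_J}$ the distribution $aM/\lambda(a)$. Consequently

$$
M=a\nu+c\,aM,\qquad c=\frac{1-\nu(a)}{\lambda(a)}.
$$

Multiplying by $1+q$ gives $(1+q)M=\nu+cM$. Since $M(q)=\lambda(q)=1$, comparison of total masses gives $c=1$. So $\nu=qM$. This measure depends only on $(\mathcal F_{n-1},M)$, and hence

$$
\mathbb P(\mathsf S_n\in\cdot\mid\mathcal F_{n-1},M)=q_nM.\tag{8}
$$

Take $\mathsf H=M$. Define its kernel $\mathsf H(\cdot\mid d)$ as a regular conditional distribution of the first output of a fixed canonical trial, given $M$ and the first input. By (7), $M=\lambda\odot\mathsf H$ almost surely. Equation (8) then gives both (1) and (2).

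**4 ⇒ 1.** Take the coins independent of $(\mathcal F_\infty,\mathsf H)$. Then (1) and (2) give

$$
\mathbb P(\mathsf Y_n\in\cdot\mid\mathcal B_n,\mathsf H)=\mathsf H(\cdot\mid\mathsf D_n),
\qquad
\mathcal B_n\perp\!\!\!\perp\mathsf H\mid\mathcal A_{n-1}.
$$

Let $\tau$ be blind. For bounded $g$, put $g_n=\mathbb E[g(\mathsf D_\tau)\mid\mathcal A_n]$. Blindness makes $g_n$ measurable with respect to $\mathcal B_n$ for $n\ge1$, so

$$
\mathbb E[g_n\mid\mathcal A_{n-1},\mathsf H]=\mathbb E[g_n\mid\mathcal A_{n-1}]=g_{n-1}.
$$

Thus $(g_n)$ remains a bounded martingale when $\mathsf H$ is added to the filtration. It converges to $g(\mathsf D_\tau)$, so $\mathbb E[g(\mathsf D_\tau)\mid\mathcal A_n,\mathsf H]=g_n$.

For $n=0$, this says $\mathsf D_\tau\perp\!\!\!\perp\mathsf H\mid\mathcal F_0$. For $n\ge1$, it gives $\mathsf D_\tau\perp\!\!\!\perp\mathcal A_n\mid(\mathcal B_n,\mathsf H)$, and therefore

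$$
\mathbb P(\mathsf Y_n\in\cdot\mid\mathcal B_n,\mathsf H,\mathsf D_\tau)=\mathsf H(\cdot\mid\mathsf D_n).
$$

On $\{\tau_j=n\}\in\mathcal B_n$, the earlier selected outputs are $\mathcal B_n$-measurable. Summing over $n$ gives

$$
\mathbb P(\mathsf Y_{\tau_j}\in\cdot\mid\mathcal F_0,\mathsf H,\mathsf D_\tau,\mathsf Y_{\tau_1},\dots,\mathsf Y_{\tau_{j-1}})=\mathsf H(\cdot\mid\mathsf D_{\tau_j}).
$$

This proves (5). Statement 1 follows by defining $K(\cdot\mid d)$ as the integral of $\bigotimes_j\mathsf H(\cdot\mid d_j)$ against a regular conditional distribution of $\mathsf H$ given $\mathcal F_0$.

For a trial, the same argument shows that $\mathsf S_\tau$ has distribution $(\lambda\odot\mathsf H)^{\mathbb N}$ given $\mathsf H$. So $\lambda\odot\mathsf H$ is its directing measure. The $\mathcal F_\infty$-measurable choice was constructed above. □

### A.3 Delay invariance

This section proves Theorem 4.9.

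Suppose the model has CIIR. The waiting times satisfy $\{t_j=i\}\in\mathcal F_{i-1}$. Applying (1) on these events, successively in $j$, shows that for every $l\ge n$,

$$
\mathbb P(\mathsf Y^{l,a}\in\cdot\mid\mathcal F_n,\mathsf H)=\bigotimes_j\mathsf H(\cdot\mid a_j).\tag{9}
$$

The right side does not depend on $l$, which gives delay invariance.

Conversely, assume delay invariance. A *pattern* is a finite list $u=((a_1,B_1),\dots,(a_k,B_k))$ of inputs and measurable subsets of $Y$. Put

$$
\Gamma_n(u)=\{\mathsf Y^{n,a}\in B_1\times\dots\times B_k\},\qquad
m_n(u)=\mathbb P(\Gamma_n(u)\mid\mathcal F_n).
$$

For the empty pattern, put $m_n(u)=1$. Delay invariance says that $m_n(u)$ is a martingale. It has a limit $m(u)$, and $m_t(u)=\mathbb E[m(u)\mid\mathcal F_t]$ for every finite stopping time $t$.

Let $uv$ denote concatenation, and let $t$ be the last index used by $u$ when started at $n$. Then $\Gamma_n(uv)=\Gamma_n(u)\cap\Gamma_t(v)$ and $\Gamma_n(u)\in\mathcal F_t$. Conditioning on $\mathcal F_t$ gives

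$$
m_n(uv)=\mathbb E[\mathbf 1_{\Gamma_n(u)}m_t(v)\mid\mathcal F_n]
=\mathbb E[\mathbf 1_{\Gamma_n(u)}m(v)\mid\mathcal F_n].\tag{10}
$$

It follows that

$$
\mathbb E|m_n(uv)-m_n(u)m_n(v)|\le\mathbb E|m(v)-m_n(v)|\longrightarrow0.
$$

Hence $m(uv)=m(u)m(v)$.

For each $d$, the map $B\mapsto m((d,B))$ is nonnegative, normalised and almost surely additive on each finite disjoint family. Its expectation is the distribution of $\mathsf Y^{0,d}$, so it is also almost surely additive on each fixed countable disjoint family. Embed $Y$ in $\mathbb R$ and apply the usual construction from rational half-lines. This gives a random probability measure $\mathsf H(\cdot\mid d)$ with $\mathsf H(B\mid d)=m((d,B))$ almost surely for every $B$. Thus $m(u)=\prod_j\mathsf H(B_j\mid a_j)$.

On the $\mathcal F_n$-measurable event $\{\mathsf D_{n+1}=d\}$, the event $\Gamma_n((d,B))$ is $\{\mathsf Y_{n+1}\in B\}$. There, (10) gives

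$$
\mathbb E[\mathbf 1_B(\mathsf Y_{n+1})m(v)\mid\mathcal F_n]
=m_n((d,B)v)
=\mathbb E[\mathsf H(B\mid d)m(v)\mid\mathcal F_n].
$$

The variables $m(v)$ include $1$, are closed under multiplication and generate $\sigma(\mathsf H)$ up to null sets. The monotone class theorem yields (1). Condition (2) is automatic. □

## B Precedent and approximate independence

### B.1 Probability of approximate independence

This section proves Theorem 5.4. The positive constants $c,C$ may change from line to line. Put

$$
\gamma=\max_{x,z,z'}\|p_{xz}-p_{xz'}\|.
$$

*Sampling error.* Given $\mathsf G$, the outputs at successive occurrences of $z$ are independent with distribution $\mathsf G(\cdot\mid z)$, as in (9). Bounded diversity makes every entry of $\mathsf G^{EX}$ positive almost surely. So each cell $(x,z)$ is visited infinitely often, and its outcomes are independent draws from $p_{xz}$. In particular,

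$$
\mathbb E[\|\hat p_{xz}-p_{xz}\|^2\mid\mathsf G]\le1/N.
$$

By Markov's inequality and a union bound, all these errors are at most $\epsilon/4$ with probability at least $1/2$. On the other hand, if $\gamma\ge2\epsilon$, then $I_\epsilon$ requires an error of at least $\gamma/(4\sqrt{|Y|})$ in some coordinate. Fact 2.2 now gives

$$
\tfrac12\mathbf 1_{\gamma\le\epsilon/2}\le\mathbb P(I_\epsilon\mid\mathsf G)\le Ce^{-c\gamma^2/\epsilon^2},\tag{11}
$$

where $C$ is enlarged to cover $\gamma<2\epsilon$.

*Latent mixtures.* Let $a_{xz}\in\Delta(E)$ be the distribution of the latent state given $(x,z)$, so that $p_{xz}=\sum_ea_{xz}(e)R_{exz}$. If $\mathsf G^{EX}$ is uniform, the $a_{xz}$ are independent and uniform. This follows by writing a uniform point of a simplex as normalised independent exponential variables. Bounded diversity lets us integrate the bounds in (11) under this distribution, at the cost of a factor $L$.

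*Part 1.* Let $\beta'=\max_{x,z,e,e'}\|R_{exz}-R_{e'xz}\|$. The triangle inequality gives $\beta\le\gamma+2\beta'$. If $\beta'\le\beta/4$, then $\gamma\ge\beta/2$, and the upper bound in (11) is at most $C\epsilon/\beta$.

Otherwise, $|R_{exz}(y)-R_{e'xz}(y)|\ge c\beta$ for some $x,z,y,e,e'$. Eliminate the coordinate $a_{xz}(e')$. Then $p_{xz}(y)$ is affine in the remaining coordinates, with a coefficient of size at least $c\beta$ on $a_{xz}(e)$. Those coordinates have a bounded joint density on the unit cube, so $p_{xz}(y)$ has density at most $C/\beta$. It is independent of $p_{xz'}(y)$ for $z'\ne z$. Since $\gamma\ge|p_{xz}(y)-p_{xz'}(y)|$, integration of (11) again gives $C\epsilon/\beta$.

If $\beta=0$, then $\gamma=0$. So $\mathbb P(I_\epsilon)\ge\pi/2$, and the posterior bound follows from Bayes' rule.

*Part 2.* Put

$$
m=|Z|-1,\qquad k=|E|-1,\qquad l=|Y|-1.
$$

Fix $z_0$, and let $A_x$ be the $m\times k$ matrix with entries $a_{xz}(e)-a_{xz_0}(e)$ for $z\ne z_0$, $e\ne e_0$. The entries of $A_xB_x$ are $p_{xz}(y)-p_{xz_0}(y)$. With the Frobenius norm, therefore,

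$$
\gamma^2\asymp\sum_x\|A_xB_x\|_F^2.
$$

We need one observation about a simplex $\Sigma$, written with one coordinate dropped. If $u_0,\dots,u_j$ are independent and uniform on $\Sigma$, the density of $(u_i-u_0)_{i=1}^j$ at $v$ is proportional to the volume of

$$
\{u:\ u,u+v_1,\dots,u+v_j\in\Sigma\}.
$$

This density is bounded, has compact support, and is bounded below near zero.

Apply this to $A=(A_x)_x$, and set

$$
Q(A)=\sum_x\big(\|A_x\|_F^2+\epsilon^{-2}\|A_xB_x\|_F^2\big).
$$

From (11),

$$
c\int\mathbf 1_{Q(A)\le c}\,\mathrm dA\le\mathbb P(I_\epsilon\mid R)\le C\int e^{-cQ(A)}\,\mathrm dA.
$$

The quadratic form $Q$ has determinant $\prod_x\det(\mathrm{Id}+\epsilon^{-2}B_xB_x^\top)^m$. Both integrals are constant multiples of its inverse square root, which proves part 2. □

### B.2 The number of environments

This section proves Theorem 5.5. In the notation above, $\kappa=m-k-l+1$.

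Let $w$ be the density of $B_x$ when $R$ is uniform, and write $\|B\|$ for the operator norm. The observation about simplices gives constants $0<\rho_0<\rho_1$ such that

$$
c\mathbf 1_{\|B\|\le\rho_0}\le w(B)\le C\mathbf 1_{\|B\|\le\rho_1}.
$$

By Theorem 5.4 and Bayes' rule, the posterior of $(B_x)_x$ is within constant factors of the product of $|X|$ copies of the probability measure

$$
\mu_\epsilon(\mathrm dB)\propto w(B)\det(\mathrm{Id}+\epsilon^{-2}BB^\top)^{-m/2}\,\mathrm dB.
$$

Also, $\beta\asymp\max_x\|B_x\|$. It is therefore enough to estimate $\mu_\epsilon(\|B\|>b\delta)$ and its complement for the two constants $b$ in this comparison. Choose $\delta_0\le1/2$ with $b\delta_0\le\rho_0/2$ for both. Define

$$
F(t)=\int_{\|B\|\le t}\det(\mathrm{Id}+BB^\top)^{-m/2}\,\mathrm dB.
$$

Rescaling by $\epsilon$ gives

$$
c\,\frac{F(\rho_0/\epsilon)-F(b\delta/\epsilon)}{F(\rho_1/\epsilon)}
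\le\mu_\epsilon(\|B\|>b\delta)
\le C\,\frac{F(\rho_1/\epsilon)-F(b\delta/\epsilon)}{F(\rho_0/\epsilon)}\tag{12}
$$

and

$$
\mu_\epsilon(\|B\|\le b\delta)\le C\,\frac{F(b\delta/\epsilon)}{F(\rho_0/\epsilon)}.\tag{13}
$$

Let $r=\min(k,l)$. By Fact 2.3,

$$
F'(t)=c\,t^{k+l-2}(1+t^2)^{-m/2}\Phi(t),
$$

where $\Phi=1$ if $r=1$, and otherwise

$$
\Phi(t)=\int_{t>t_2>\dots>t_r>0}\ \prod_{j=2}^r\frac{(1-t_j^2/t^2)\,t_j^{|k-l|}}{(1+t_j^2)^{m/2}}\prod_{2\le i<j\le r}(t_i^2-t_j^2)\,\mathrm dt_2\cdots\mathrm dt_r.
$$

The function $\Phi$ is positive and nondecreasing.

*The case $\kappa\ge0$.* Bounding $t_i^2-t_j^2$ by $t_i^2$ gives

$$
\Phi(t)\le\prod_{j=2}^r\int_0^\infty u^{k+l-2j}(1+u^2)^{-m/2}\,\mathrm du.
$$

These integrals are finite, since $k+l-2j\ge0$ and $k+l-2j-m=1-\kappa-2j\le-3$. Hence $F'(t)\asymp t^{-\kappa-1}$ for $t\ge b$.

Let $\rho$ be $\rho_0$ or $\rho_1$. If $\kappa>0$, then

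$$
F(\rho/\epsilon)\asymp1,\qquad F(\rho/\epsilon)-F(b\delta/\epsilon)\asymp(\epsilon/\delta)^\kappa.
$$

If $\kappa=0$, these two quantities are of order $\log(1/\epsilon)$ and $\log(1/\delta)$, respectively. Substitution in (12) proves the first two estimates.

*The case $\kappa<0$.* The function

$$
t^{\kappa+1}F'(t)=c\Big(\frac{t^2}{1+t^2}\Big)^{m/2}\Phi(t)
$$

is nondecreasing. For $0<\theta\le1$, it follows that

$$
F(\theta t)=\int_0^t\theta F'(\theta u)\,\mathrm du\le\theta^{|\kappa|}F(t).
$$

Taking $\theta=b\delta/\rho_0$ in (13) gives $\mathbb P(\beta\le\delta\mid I_\epsilon)\le C\delta^{|\kappa|}$, uniformly in $\epsilon$. This proves the third estimate.

For each fixed $\delta\le\delta_0$, the first two estimates tend to zero with $\epsilon$. The third is bounded away from zero when $\delta$ is small enough. This gives the stated threshold. □
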